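# Corrected Whitening of Spherical Gaussian Mixtures: A Proof by Two Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whitening makes the means of a spherical Gaussian mixture orthogonal, but its empirical version fails to do so when the dimension is comparable to the sample size. Boudjemaa, Kalle, Mai, Goulart and Févotte proposed a correction and deduced its validity from the limit theory of spiked random matrices. We prove their theorem without that theory. Two least-squares regressions show that each signal direction solves an eigenvector equation for the sample covariance, up to randomly oriented residuals. Testing this equation against one function gives the result. The proof covers repeated and subcritical spikes. It leaves out only a spike exactly at the phase transition, where we show that the original statement fails and give a repair.

## 1. Introduction

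Whitening is the first step of several moment methods for latent variable models. A basic example [2] is the spherical Gaussian mixture model (GMM), in which one observes $N$ independent samples
$$
x_n\sim\sum_{k=1}^K\omega_k\,\mathcal N(\mu_k,\sigma^2I_P).\tag{1}
$$
Their second moment is $M_2+\sigma^2I_P$, where $M_2=\sum_k\omega_k\mu_k\mu_k^\top$. Any $K\times P$ matrix $W$ with $WM_2W^\top=I_K$ sends the means to orthogonal vectors.

In practice $W$ must be estimated from $\widehat\Sigma=N^{-1}\sum_nx_nx_n^\top$, whose eigenpairs are biased when $P$ is proportional to $N$. Boudjemaa et al. [1] compensate by rescaling each leading eigenvector. Their main result [1, Theorem 2] gives the limiting dot products of the means after this corrected whitening.

Their proof quotes the limits of spiked eigenvalues and eigenvectors [3], [4], and the work lies in those limits. For signal-plus-noise matrices such as (1), the standard derivation is that of Benaych-Georges and Nadakuditi [5]. It uses a determinant equation, uniform convergence of resolvents on a complex domain, a continuity lemma for zeros, an approximation argument for repeated spikes, and squared resolvents for the eigenvectors. Noiry [6] instead reads the overlap as the mass of an atom of a spectral measure. We use that viewpoint too, but he obtains the measure from a resolvent limit and the mass as a residue.

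Moreover, these limits do not settle the theorem for subcritical spikes. The correction is unbounded at the edge of the bulk, so a vanishing overlap may be multiplied by a diverging weight. Eigenvalues do cross the edge with nonvanishing probability; see [8] for the effect on shrinkage rules. Quantitative bounds on their overlaps are obtained in [7] from the isotropic local law.

This note has two aims. The first is to replace the spiked theory by one elementary identity (Lemma 1), which yields the location of the outliers, their overlaps and the delocalization of the other leading eigenvectors. Its proof uses regression and rotational invariance, with a Gaussian conditioning step familiar from message passing [9], [10]. The only random matrix results we import for the theorem concern pure noise. The second aim is to deal with the edge. A shifting argument completes the subcritical case (Lemma 2), and Section 4 gives a counterexample in the critical case.

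## 2. Setting and assumptions

**Assumptions.** As in [1], we suppose the following.

- **(A1)** $N,P\to\infty$ with $P/N=c\in(0,\infty)$.
- **(A2)** $M_2$ has rank $K$.
- **(A3)** $K$, $\sigma^2>0$ and the weights $\omega_k>0$ are fixed.
- **(A4)** The dot products $\langle\mu_i,\mu_j\rangle$ are fixed.

Write $M_2=U\Gamma U^\top$, where $U=[u_1,\dots,u_K]$ has orthonormal columns, $\Gamma=\sigma^2L$ and $L=\operatorname{Diag}(\ell_1,\dots,\ell_K)$. The *spikes* $\ell_1\ge\dots\ge\ell_K>0$ do not depend on $N$. The eigenpairs of $\widehat\Sigma$, in decreasing order, are $(\hat\lambda_k,\hat u_k)$. The variance estimator is that of [1], namely $\hat\sigma^2=P^{-1}\operatorname{tr}\widehat\Sigma$. Put $\lambda_+=(1+\sqrt c)^2$ and
$$
\theta(\ell)=\frac{(1+\ell)(c+\ell)}{\ell}=\lambda_++\frac{(\ell-\sqrt c)^2}{\ell},\qquad
\psi(\ell)=1-\frac{c(1+\ell)}{\ell(c+\ell)},\tag{2}
$$
and abbreviate $\theta_j=\theta(\ell_j)$.

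Throughout, $\varepsilon=N^{-1/2}\log N$. A bound on a random quantity is meant to hold, with a deterministic constant, outside events whose probabilities are summable in $N$. By Borel–Cantelli it then holds almost surely for all large $N$, however the samples for different $N$ are coupled. For vectors and matrices, $O(\cdot)$ refers to the Euclidean and operator norms.

**Classical facts about pure noise.** Let $Z$ be a $P\times N$ matrix with independent $\mathcal N(0,1/N)$ entries.

- **(F1)** Let $\xi$ be uniform on the unit sphere of $\mathbb R^d$, or have law $\mathcal N(0,I_d/d)$, with $d\asymp N$. If $a$ and $A$ are independent of $\xi$, then $a^\top\xi=O(\varepsilon\|a\|)$ and $\xi^\top A\xi=d^{-1}\operatorname{tr}A+O(\varepsilon\|A\|)$ [11, Chapters 5–6].
- **(F2)** $\|Z\|\le1+\sqrt c+\varepsilon$ [12, Theorem II.13].
- **(F3)** The spectral distribution function of $ZZ^\top$ is uniformly within $O(\varepsilon)$ of that of the Marchenko–Pastur law $\nu$ with ratio $c$.

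For $c\le1$, the expected distribution function in (F3) has error $O(N^{-1/2})$ [13, Theorem 1.1]. Changing one column moves the distribution function by at most $1/P$, so the bounded differences inequality at $P$ quantiles of $\nu$ gives (F3). For $c>1$, transpose.

The upper edge of $\nu$ is $\lambda_+$, and for $z\ge\lambda_+$,
$$
g(z):=\int\frac{\nu(dx)}{z-x}=\frac{z+c-1-\sqrt{(z-1-c)^2-4c}}{2cz}.
$$
At $z=\theta(\ell)$ the square root equals $|\ell-c/\ell|$, so
$$
g(\theta(\ell))=\frac1{c+\max(\ell,c/\ell)}.\tag{3}
$$

## 3. Whitening by two regressions

**Population whitening.** Let $W=\Gamma^{-1/2}U^\top$. Since $\sum_k\omega_k(W\mu_k)(W\mu_k)^\top=I_K$, the square matrix with columns $\sqrt{\omega_k}\,W\mu_k$ is orthogonal. Thus $\langle W\mu_i,W\mu_j\rangle=\delta_{ij}/\omega_i$.

**The estimator.** Put $t_k=\hat\lambda_k/\hat\sigma^2$. If $t_k>\lambda_+$, the corrected spike $\hat\ell_k$ of [1] is the solution of $\theta(\hat\ell_k)=t_k$ that exceeds $\sqrt c$. Row $k$ of the corrected whitening matrix $\widehat W^{\rm c}\in\mathbb R^{K\times P}$ is then $(\hat\sigma^2\hat\ell_k\psi(\hat\ell_k))^{-1/2}\hat u_k^\top$. Otherwise there is no such solution, and the row is zero. Therefore
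$$
(\widehat W^{\rm c})^\top\widehat W^{\rm c}=\hat\sigma^{-2}\sum_{k=1}^KF(t_k)\,\hat u_k\hat u_k^\top,\tag{4}
$$
where $F=0$ on $[0,\lambda_+]$ and
$$
F(\theta(\ell))=\frac1{\ell\psi(\ell)}=\frac{\ell+c}{\ell^2-c}\qquad(\ell>\sqrt c).
$$
By (2), $F$ is smooth on $(\lambda_+,\infty)$, and $F(t)\asymp(t-\lambda_+)^{-1/2}$ on bounded subsets of this interval.

**Signal plus noise.** Rescaling the model leaves $\widehat W^{\rm c}\mu_i$ unchanged, so we take $\sigma=1$ in all proofs. Let $V=[v_1,\dots,v_K]\in\mathbb R^{N\times K}$ have $n$th row $N^{-1/2}(W\mu_k)^\top$ when $x_n$ comes from component $k$. Then $\widehat\Sigma=YY^\top$, where
$$
Y:=N^{-1/2}[x_1,\dots,x_N]=UL^{1/2}V^\top+Z
$$
and $Z$ is independent of $V$. Hoeffding's inequality gives $V^\top V=I_K+O(\varepsilon)$.

The signal has bounded norm and rank at most $K$. By interlacing, (F3) holds for $\widehat\Sigma$ too, and with (F2) we get
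$$
\|Y\|=O(1),\qquad\hat\lambda_{K+1}\le\lambda_++O(\varepsilon).\tag{5}
$$
Integration by parts in (F3) gives, for $f$ of total variation $\operatorname{TV}(f)$,
$$
P^{-1}\operatorname{tr}f(\widehat\Sigma)=\int f\,d\nu+O(\varepsilon\operatorname{TV}(f)).\tag{6}
$$
Since the spectrum is bounded, this includes $\hat\sigma^2=1+O(\varepsilon)$.

### 3.1. An approximate eigenvector equation

**Lemma 1 (Two regressions).** *Assume (A1)–(A4) and $\sigma=1$. For $i,j,k\le K$ and every fixed bounded Borel function $f$,*
$$
(\theta_j-\hat\lambda_k)\,\hat u_k^\top u_j=O(\varepsilon),\tag{7}
$$
$$
u_i^\top f(\widehat\Sigma)(\theta_jI-\widehat\Sigma)u_j=\delta_{ij}\,\frac{c(1+\ell_j)}{\ell_j}\,\frac{\operatorname{tr}f(\widehat\Sigma)}P+O(\varepsilon).\tag{8}
$$

*Proof.* We have $YV=UL^{1/2}+ZV+O(\varepsilon)$ and $Y^\top U=VL^{1/2}+Z^\top U$. By (F1) and polarization, the following hold up to $O(\varepsilon)$:
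$$
(YV)^\top YV=L+cI,\qquad(Y^\top U)^\top Y^\top U=L+I,\qquad U^\top YV=L^{1/2}.
$$
Project $u_j$ orthogonally onto the column space of $YV$, and call the residual $r$. Project $v_j$ onto the column space of $Y^\top U$, and call the residual $s$. The right-hand sides above are diagonal, so the least-squares formula gives
$$
u_j=\alpha Yv_j+r+O(\varepsilon),\qquad v_j=\beta Y^\top u_j+s+O(\varepsilon),
$$
with $\alpha=\sqrt{\ell_j}/(\ell_j+c)$ and $\beta=\sqrt{\ell_j}/(\ell_j+1)$. Substitute the second equation into the first. Since $\alpha\beta=1/\theta_j$,
$$
\boxed{(\theta_jI-\widehat\Sigma)u_j=\theta_j\,(r+\alpha Ys)+O(\varepsilon).}\tag{9}
$$

We next show that the residuals are randomly oriented. Let $\mathcal C$ be the column space of $YV$, and let $\Pi$ be the orthogonal projection onto that of $V$. Given $V$, write
$$
Y=Y\Pi+Z(I-\Pi).
$$
The first term is determined by $YV$ and has its columns in $\mathcal C$. The second is independent of $YV$, and its law is invariant under left rotations.

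Given $(V,Y)$, draw $Q$ uniformly among the orthogonal matrices that fix $\mathcal C$ pointwise. Replacing $Y$ by $Q^\top Y$ then preserves the law of $(V,Y)$, and changes neither $YV$ nor $r$. For any vector $a=O(1)$ determined by $(V,YV)$, the replacement turns $\hat u_k^\top r$ into $\hat u_k^\top Qr$, and $a^\top f(\widehat\Sigma)r$ into $(Qa)^\top f(\widehat\Sigma)Qr$.

Conditionally on $(V,Y)$, the matrix $Q$ sends each vector of $\mathcal C^\perp$ to a uniform point on a sphere of $\mathcal C^\perp$. Split $a=a_0+a_1$ with $a_0\in\mathcal C$ and $a_1\perp\mathcal C$. Apply the linear bound of (F1) to $Qr$, and the quadratic bound to $Q(a_1\pm r)$. Compressing $f(\widehat\Sigma)$ to $\mathcal C^\perp$ changes its normalized trace by $O(1/N)$, so
$$
\hat u_k^\top r=O(\varepsilon),\qquad a^\top f(\widehat\Sigma)r=(a^\top r)\,\frac{\operatorname{tr}f(\widehat\Sigma)}P+O(\varepsilon).\tag{10}
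$$

The same argument applies to $Y^\top=Y^\top UU^\top+Z^\top(I-UU^\top)$ and its residual $s$. There we take $a=Y^\top u_i$, which is orthogonal to $s$. As $Y^\top\hat u_k$ is a bounded multiple of the $k$th right singular vector of $Y$, we get
$$
\hat u_k^\top Ys=O(\varepsilon),\qquad u_i^\top f(\widehat\Sigma)Ys=(Y^\top u_i)^\top f(Y^\top Y)s=O(\varepsilon).
$$

Multiplying (9) by $\hat u_k^\top$ now gives (7). Multiplying it by $u_i^\top f(\widehat\Sigma)$ and using (10) with $a=u_i$ gives (8), because
$$
\theta_j\,u_i^\top r=\delta_{ij}\,\theta_j\big(1-\alpha\sqrt{\ell_j}\big)+O(\varepsilon)=\delta_{ij}\,\frac{c(1+\ell_j)}{\ell_j}+O(\varepsilon).\qquad\square
$$

### 3.2. Eigenvalues near the edge

The next lemma keeps $t_k$ away from the singularity of $F$. It is needed only when some spike is subcritical. The idea is that eigenvalues at the edge can be pushed to the right at almost no cost in density.

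**Lemma 2 (An empty window).** *Assume (A1)–(A4) and put $\Delta=N^{-19/10}$. For each $k\le K$, the probabilities $\mathbb P(\lambda_+<t_k\le\lambda_++\Delta)$ are summable in $N$.*

*Proof.* Let $n=\min(P,N)$. In this proof $x_1>\dots>x_n$ denote eigenvalues, and $x_l=0$ for $n<l\le P$. The nonzero eigenvalues of $ZZ^\top$ have the Wishart density [14, Section 3.2]
$$
p_0(x)\propto\prod_{m\le n}\Big(x_m^{(N-P-1)/2}e^{-Nx_m/2}\prod_{m<l\le P}(x_m-x_l)\Big).
$$
Those of $YY^\top$ have density $p=p_0J$, where $J$ is the likelihood ratio of $Y$ with respect to $Z$, averaged over left and right orthogonal transformations. That ratio is a mixture of exponentials of linear forms. Hence $J$ is convex and even in each singular value, and so it is nondecreasing in each $x_m$.

Put $\eta=N^{-1/4}$ and $x_0=\infty$. For $i\le k$, let $E_i$ be the set of spectra such that:

- the bounds (F3) and $\hat\sigma^2=1+O(\varepsilon)$ hold;
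- $\lambda_+<t_k\le\lambda_++\Delta$;
- $i$ is the largest index up to $k$ with $x_{i-1}-x_i>\eta$.

It suffices to bound each $\mathbb P(E_i)$. Let $e$ be the indicator vector of $\{i,\dots,k\}$. For $x\in E_i$ and $0\le h\le h_0:=N^{-7/8}$, put $y=x+he$. For large $N$, the vector $y$ is still ordered, and $|y_m-\lambda_+|\le K\eta$ for $i\le m\le k$. Moreover,
$$
\frac d{dh}\log p_0(y)=\sum_{m=i}^k\Big[\frac{N-P-1}{2y_m}-\frac N2+\sum_{l>k}\frac1{y_m-x_l}-\sum_{l<i}\frac1{x_l-y_m}\Big].
$$
The sum over $l<i$ is $O(1/\eta)$. For $l>k$ we have $1/(y_m-x_l)\ge\varphi(x_l)$, where
$$
\varphi(t)=\frac1{\lambda_++K\eta-\min(t,\lambda_+)}
$$
is monotone and at most $1/\eta$. By (6), the sum over $l>k$ is therefore at least
$$
P\big[g(\lambda_++K\eta)-O(\varepsilon/\eta)\big]=P\,g(\lambda_+)-O(N\sqrt\eta).
$$
The terms of order $N$ cancel, because $g(\lambda_+)=1/(c+\sqrt c)$ gives
$$
\frac{1-c}{2\lambda_+}-\frac12+c\,g(\lambda_+)=0.
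$$
The derivative is thus at least $-CN\sqrt\eta=-C/h_0$. Since $J$ is nondecreasing, $p(x+he)\ge e^{-C}p(x)$.

Along this shift, $t_k=Py_k/\sum_ly_l$ increases at speed $1+o(1)$. Hence the translates $E_i+2q\Delta e$, for integers $0\le q\le h_0/(2\Delta)$, are disjoint. Each has probability at least $e^{-C}\mathbb P(E_i)$. It follows that $\mathbb P(E_i)=O(\Delta/h_0)=O(N^{-41/40})$. $\square$

### 3.3. Dot products after corrected whitening

We can now prove [1, Theorem 2]. The spikes may be repeated and may lie on either side of $\sqrt c$.

**Theorem 1 (Limit of the corrected dot products).** *Assume (A1)–(A4), with $\ell_k\ne\sqrt c$ for every $k$. Let $H=\operatorname{Diag}(\mathbf 1_{\{\ell_k>\sqrt c\}})_{k\le K}$. Then, for all $i,j\le K$,*
$$
\langle\widehat W^{\rm c}\mu_i,\widehat W^{\rm c}\mu_j\rangle\xrightarrow{\rm a.s.}\mu_i^\top UH\Gamma^{-1}U^\top\mu_j.
$$
*If all spikes exceed $\sqrt c$, the limit is $\langle W\mu_i,W\mu_j\rangle=\delta_{ij}/\omega_i$.*

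*Proof.* Put $a_{kj}=\hat u_k^\top u_j$. The means are bounded and lie in the column space of $U$. By (4), it suffices to show that
$$
G_{ij}:=\sum_{k\le K}F(t_k)\,a_{ki}a_{kj}\xrightarrow{\rm a.s.}\delta_{ij}\,\frac{\mathbf 1_{\{\ell_j>\sqrt c\}}}{\ell_j}.\tag{11}
$$
By (2), we can fix $b$ with $\lambda_+<b<\min_j\theta_j$. Apply (8) to $f(x)=\mathbf 1_{\{x\le b\}}/(\theta_j-x)$. With (6), this gives
$$
\sum_{k:\,\hat\lambda_k\le b}a_{ki}a_{kj}=\delta_{ij}\,\frac{c(1+\ell_j)}{\ell_j}\,g(\theta_j)+O(\varepsilon).
$$
By (3), the coefficient of $\delta_{ij}$ is $1-\psi(\ell_j)$ if $\ell_j>\sqrt c$, and $1$ otherwise. The sum over all $k\le P$ equals $u_i^\top u_j=\delta_{ij}$. Subtracting,
$$
\sum_{k:\,\hat\lambda_k>b}a_{ki}a_{kj}=\delta_{ij}\,\mathbf 1_{\{\ell_j>\sqrt c\}}\,\psi(\ell_j)+O(\varepsilon).\tag{12}
$$

By (5), only indices $k\le K$ occur in (12). For these, $t_k$ and $\theta_j$ lie in a fixed compact subinterval of $(\lambda_+,\infty)$, on which $F$ is Lipschitz. Hence (7) gives
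$$
|F(t_k)-F(\theta_j)|\,|a_{kj}|\le C\big(|\hat\lambda_k-\theta_j|+\varepsilon\big)|a_{kj}|=O(\varepsilon).
$$
Their contribution to $G_{ij}$ is therefore $F(\theta_j)$ times (12), up to $O(\varepsilon)$. This is the limit in (11), since $F(\theta_j)\psi(\ell_j)=1/\ell_j$ when $\ell_j>\sqrt c$.

Finally, let $k\le K$ satisfy $\hat\lambda_k\le b$. Then $a_{ki}a_{kj}=O(\varepsilon^2)$ by (7), and $F(t_k)=O(\Delta^{-1/2})$ by Lemma 2. Such an index contributes $O(N^{-1/20}\log^2N)$, which tends to zero. $\square$

**Remark 1 (Supercritical spikes).** If every spike exceeds $\sqrt c$, the $K\times K$ matrix in (12) has rank $K$ for large $N$. All $K$ leading eigenvalues then exceed $b$, and the last paragraph of the proof is vacuous. So asymptotic orthogonality follows without Lemma 2, with error $O(N^{-1/2}\log N)$.

## 4. The critical spike

The statement in [1] also allows $\ell_k=\sqrt c$. For $K=1$ it then asserts that $\|\widehat W^{\rm c}\mu_1\|^2\to0$. We show that this fails, so the exclusion in Theorem 1 cannot be dropped. The reason is that a weight of order $N^{1/3}$ meets a squared overlap of order $N^{-1/3}$, the scale known from related models [7], [16].

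We use the following result of Bloemendal and Virág, which plays no part in Theorem 1. Let $z^\top$ be the first row of $Z$, and let $B$ consist of the other rows. Let $\lambda(\tau)$ be the largest eigenvalue of $\tau zz^\top+B^\top B$. For $w\in\mathbb R$, set
$$
m=(N^{-1/2}+P^{-1/2})^{-2/3},\qquad\tau_w=1+\sqrt c\,\Big(1-\frac wm\Big),\qquad X_w=\frac{m^2}{\sqrt c}\big(\lambda(\tau_w)-\lambda_+\big).
$$
By [15, Theorems 1.1 and 1.7], $X_w$ converges in law, and its limiting distribution function $D(x,w)$ solves
$$
\partial_xD+2\,\partial_w^2D+(x-w^2)\,\partial_wD=0.\tag{13}
$$
As $w\to\infty$, $D(\cdot,w)$ tends to the distribution function of the real Tracy–Widom law.

**Proposition 1 (Failure at the threshold).** *Let $K=1$, $\sigma=1$ and $\|\mu_1\|^2=\sqrt c$. Then $\|\widehat W^{\rm c}\mu_1\|^2$ does not tend to $0$, even in probability.*

*Proof.* Since $\lambda(\tau)$ is nondecreasing, $D$ is nondecreasing in $w$. If $D$ did not depend on $w$ in the quadrant $x,w>0$, then (13) would make it constant there. This is impossible, as the Tracy–Widom law gives positive mass to $(0,\infty)$. By continuity, there are therefore $0<w<w'$ and $0<x<x'$ with $D(x',w)<D(x,w')$. Since $X_{-1}$ is tight, for a large constant $C$ the event
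$$
\mathcal A=\{X_w>x',\ X_{w'}\le x,\ X_{-1}\le C\}
$$
has probability bounded away from zero for large $N$.

Take $u_1$ to be the first coordinate vector. The law of $B$ is invariant under right rotations, so the first row of $Y$ affects the law of $\widehat\Sigma$ only through its norm. We may thus take that row to be $\sqrt T\,z^\top$. Here $T=\|y\|^2/\|z\|^2$, and $y$ is an independent copy of the original row.

By (F1), $T=1+\sqrt c+O(\varepsilon)$. As $m\asymp N^{1/3}$, we have $\tau_{w'}<\tau_w<T<\tau_{-1}$ with probability tending to one. Also, $\hat\sigma^2-1$ has mean and standard deviation $O(1/N)$, so it is $o(m^{-2})$ in probability.

On $\mathcal A$, outside an event of vanishing probability, it follows that $0<t_1-\lambda_+\le C'm^{-2}$. Hence $F(t_1)$ is at least a positive constant times $m$. First-order eigenvalue perturbation and the convexity of $\lambda(\tau)$ give
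$$
(\hat u_1^\top u_1)^2=\frac{T\lambda'(T)}{\lambda(T)},\qquad
\lambda'(T)\ge\frac{\lambda(\tau_w)-\lambda(\tau_{w'})}{\tau_w-\tau_{w'}}\ge\frac{x'-x}{m\,(w'-w)}.
$$
Thus $\|\widehat W^{\rm c}\mu_1\|^2=\sqrt c\,\hat\sigma^{-2}F(t_1)(\hat u_1^\top u_1)^2$ exceeds a positive constant with probability bounded away from zero. $\square$

**Remark 2 (A repair).** Suppose row $k$ of $\widehat W^{\rm c}$ is set to zero whenever $t_k\le\lambda_++N^{-1/3}$. Then the conclusion of Theorem 1 holds for all spikes, and Lemma 2 is not needed. Indeed, the retained weights are $O(N^{1/6})$. For noncritical $i,j$, the proof of (11) goes through with $b$ chosen below the noncritical values $\theta_j$. For critical $j$ we have $\theta_j=\lambda_+$, so (7) gives $a_{kj}=O(\varepsilon N^{1/3})$ for every retained $k$. Hence $G_{jj}=O(\varepsilon^2N^{5/6})\to0$, and $G_{ij}\to0$ for all $i$ by Cauchy–Schwarz.

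## 5. Conclusion

Regressing each side of the signal on the image of the other gives the eigenvector equation (9). Together with the Marchenko–Pastur law, this equation proves that corrected whitening restores orthogonality. It also controls the eigenvectors at the edge, which extends the limit to subcritical spikes. Exactly at the phase transition the original statement fails, and a vanishing margin in the threshold restores it.
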